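# Quantum Signal-Processing Phase Estimation at Arbitrary Depth with Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum signal-processing phase estimation (QSPE) learns the swap angle $\theta$ and the phase $\varphi$ of a two-level gate from non-adaptive circuits that interleave the gate with $Z$ rotations. With $N$ shots of depth $d\ll1/\theta$, Dong, Gross and Niu obtained the variances $1/(2dN)$ and $3/(2d^3\theta^2N)$. Using one idle reference qubit, we lower these to $1/(4dN)$ and $1/(4d^2N)$, and we remove the restrictions to low depth and small angle. For $d\gg1/\theta$ the errors become $(1+\sin\theta)/(4d^2N\sin\theta)$ and $1/(4d^2N(1-\sin\theta))$. All four constants are minimax optimal among non-adaptive protocols with arbitrary phase sequences, initial states, measurements and estimators. Between the two regimes the protocol is optimal within a factor of two. The lower bound rests on a new inequality for the phase-averaged Fisher information of an arbitrary signal-processing circuit. At low depth, the optimal variance for $\theta$ is also attained without a reference qubit and under arbitrary gate-to-gate phase drift.

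---

Repeating a gate amplifies a small swap angle only if the phase accumulated between repetitions is compensated. That phase is usually unknown, and it drifts. Dong, Gross and Niu [1] addressed this difficulty by scanning a $Z$ rotation inside a periodic circuit and reading both angles from the Fourier coefficients of the data. Their main theorem gives the variances of the resulting estimators when $d\theta\ll1$, and these variances meet the Cramér–Rao bound for their data.

Three questions remained. The variance of $\hat\theta$ was twice the quantum Cramér–Rao bound derived in the same paper. No optimal estimator was given beyond $d\theta\ll1$. Finally, the authors asked what is optimal once the initialization and the measurement may be redesigned.

In this work we address these questions together, and we also allow every $Z$ rotation in the circuit to have its own angle. This freedom turns out to give nothing at leading order. In both the shallow and the deep regime, one periodic design is optimal for the two angles simultaneously.

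## Results

### Gate model and admissible protocols

On its two-level invariant subspace, and up to a global phase, the gate is

$$
U(\theta,\varphi,\chi)=\begin{pmatrix}e^{-i\varphi}c&-ie^{i\chi}s\\-ie^{-i\chi}s&e^{i\varphi}c\end{pmatrix}
=e^{i(\chi-\varphi)Z/2}\,e^{-i\theta X}\,e^{-i(\chi+\varphi)Z/2}. \tag{1}
$$

Throughout, $c=\cos\theta$, $s=\sin\theta$ and $0<\theta<\pi/2$. All three angles are unknown. As in [1], $\varphi$ is estimated modulo $\pi$, and $|x|_\pi$ is the distance from $x$ to $\pi\mathbb Z$.

**Definition 1 (QSP protocol).** A shot of depth $k$ prepares any state of the two-level system and a finite-dimensional idle reference, applies

$$
W=e^{i\omega_kZ}\,U\,e^{i\omega_{k-1}Z}\cdots U\,e^{i\omega_0Z} \tag{2}
$$

to the system, and performs any joint measurement. A quantum signal-processing (QSP) protocol consists of $N$ shots of depth at most $d$, followed by any classical estimator. The states, phases and measurements may be random and may vary between shots, but they are chosen before data are taken.

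QSPE is such a protocol. It runs $2(2d-1)$ circuits $M$ times each, so $N=2(2d-1)M$. In terms of $N$, Theorem 2 of [1] reads

$$
\operatorname{Var}\hat\theta\approx\frac1{2dN},\qquad \operatorname{Var}\hat\varphi\approx\frac{3}{2d^3\theta^2N}. \tag{3}
$$

Its derivation assumes $d\theta\ll1$ and $N\theta^2\gg1$.

### Phase estimation with a reference qubit

We keep the periodic circuit and change its two ends. A *Bell shot of depth $k$* draws $\omega$ uniformly from $[0,\pi)$, prepares $(|00\rangle+|11\rangle)/\sqrt2$ on the system and one reference qubit, and applies $(e^{i\omega Z/2}Ue^{i\omega Z/2})^k$. The measurement returns $x=0$ for $(|00\rangle+|11\rangle)/\sqrt2$, $x=1$ for $(|00\rangle-|11\rangle)/\sqrt2$, and $x=2$ otherwise.

Put $\delta=\omega-\varphi$ and $\sigma=\arccos(c\cos\delta)$. Outcome $x$ has probability $w_x^2$, where

$$
w=\Big(\cos k\sigma,\ \ c\sin\delta\,\frac{\sin k\sigma}{\sin\sigma},\ \ s\,\frac{\sin k\sigma}{\sin\sigma}\Big). \tag{4}
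$$

The angle $\chi$ has dropped out. For $\xi=(\theta,\varphi)$ and a small $\epsilon>0$, define the truncated score and its covariance by

$$
\psi_\xi(\omega,x)=\mathbf 1\{|\sin\delta|\ge\epsilon s,\ |\sin2k\sigma|\ge\epsilon^2\}\ \nabla_\xi\log w_x^2,
\qquad \mathcal I^\epsilon_k(\xi)=\mathbb E_\xi\,\psi_\xi\psi_\xi^\top. \tag{5}
$$

Given an estimate $\xi$ and $n$ fresh shots of depth $k$, the updated estimate is

$$
\xi^+=\xi+\mathcal I_k^\epsilon(\xi)^{-1}\,\frac1n\sum_{i=1}^n\psi_\xi(\omega_i,x_i). \tag{6}
$$

Box 1 gives the full procedure. Only its classical processing is sequential.

> **Box 1. Estimating both angles at arbitrary depth**
>
> **Input:** $d$, $N$, $\epsilon$. Set $m=\lceil\log_2d\rceil$, $k_j=\min(2^j,d)$ and $n=\lfloor\epsilon N/(m+1)\rfloor$.
>
> 1. Take a batch of $n$ Bell shots at each depth $k_0,\dots,k_m$. Take all remaining shots at depth $d$.
> 2. From batch $0$, let $\hat p$ be the frequency of $x=2$. Start from the estimate $\big(\arcsin\sqrt{\hat p},\ \tfrac12\arg\sum_l(\mathbf 1_{x_l=0}-\mathbf 1_{x_l=1})e^{2i\omega_l}\big)$.
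> 3. Apply (6) to batches $1,\dots,m$ in order, and then once to the remaining shots.
>
> **Output:** the last estimate, with $\hat\theta$ clipped to $[0,\pi/2]$. If a step is undefined, output $(0,0)$.

### Classical and quantum optimality at arbitrary depth

A Bell shot of depth $d$ has Fisher information $4\operatorname{diag}(J_d,K_d)$. Supplementary Note 2 gives $J_d$ and $K_d$ as explicit integrals and proves

$$
J_d\ge\max\Big\{d,\ \frac{d^2s}{1+s}\Big\},\qquad K_d\ge d^2(1-s). \tag{7}
$$

**Theorem 2 (Performance).** *Fix $\theta_{\max}<\pi/2$. There are $C,\epsilon_0>0$, depending only on $\theta_{\max}$, with the following property. Let $d\ge1$, $0<\epsilon\le\epsilon_0$, $0<\theta\le\theta_{\max}$ and $N\theta^2\ge\epsilon^{-7}\log^4(3Nd)$. Then for all $\varphi$ and $\chi$, the estimators of Box 1 satisfy*

$$
\mathbb E(\hat\theta-\theta)^2\le\frac{1+C\epsilon}{4NJ_d},\qquad
\mathbb E|\hat\varphi-\varphi|_\pi^2\le\frac{1+C\epsilon}{4NK_d}.
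$$

These are mean squared errors, so the bias is included. There is no condition on $d\theta$. For fixed $\epsilon$, the sample requirement is that of (3) up to logarithms.

For the converse, set

$$
J^*_d=\frac{d(1+ds)}{1+s},\qquad K_d^*=d^2(1-s)\Big(1+\min\Big\{s,\frac1{ds}\Big\}\Big).
$$

**Theorem 3 (Limit for all QSP protocols).**

*(a) For every circuit (2) of depth at most $d$, every $\chi$ and all real $a,b$, the operator norm of the derivative satisfies*

$$
\frac1{2\pi}\int_0^{2\pi}\big\|(a\partial_\theta+b\partial_\varphi)W\big\|^2\,\mathrm d\varphi
\ \le\ d^2\Big(1+\frac1{ds}\Big)\Big(\frac{s}{1+s}\,a^2+(1-s)\,b^2\Big). \tag{8}
$$

*(b) For every QSP protocol, every $\chi$ and $0<h<\theta$,*

$$
\sup_{\theta'\in[\theta-h,\theta],\ \varphi}\mathbb E_{\theta',\varphi}(\hat\theta-\theta')^2\ge\frac1{4NJ_d^*+4\pi^2/h^2},\qquad
\sup_\varphi\mathbb E_{\theta,\varphi}|\hat\varphi-\varphi|_\pi^2\ge\frac1{4NK^*_d+36}.
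$$

Take $h=\epsilon\theta$. Under the hypothesis of Theorem 2, the additive terms change the denominators by a factor $1+O(\epsilon)$. By (7), the remaining gaps between the two theorems are

$$
\frac{J_d^*}{J_d}\le1+\min\Big\{ds,\frac1{ds}\Big\},\qquad
\frac{K_d^*}{K_d}\le1+\min\Big\{s,\frac1{ds}\Big\}\le1+\frac1{\sqrt d}.
$$

Both ratios tend to one as $ds\to0$ and as $ds\to\infty$, and neither exceeds two. The leading values of $N$ times the squared error are as follows.

| Protocol and regime | $\theta$ | $\varphi$ |
|---|---|---|
| QSPE [1], $d\theta\ll1$ | $\dfrac1{2d}$ | $\dfrac3{2d^3\theta^2}$ |
| Box 1 and lower bound, $d\theta\ll1$ | $\dfrac1{4d}$ | $\dfrac1{4d^2}$ |
| Box 1 and lower bound, $d\theta\gg1$ | $\dfrac{1+s}{4sd^2}$ | $\dfrac1{4(1-s)d^2}$ |

In the regime of [1], the error for $\theta$ is halved and the error for $\varphi$ is divided by $6/(d\theta^2)$. At large depth, $\theta$ can be learned with Heisenberg scaling in $d$, and the unknown phase costs exactly the factor $1+1/\sin\theta$ at leading order.

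### Comparison with prior art

Later work applied QSPE to parallel Hamiltonian learning [2], developed related methods for pulse characterization [3], and designed QSP signals adaptively for a single phase [4]. To our knowledge, the optimum over the protocols of Definition 1 had not been determined. The quantum bound in [1] concerns $\theta$ alone, periodic circuits and $d\theta\ll1$.

The constants $s/(1+s)$ and $1-s$ were found by Annabestani, Hassani, Tamascelli and Paris [5] in the long-time quantum Fisher information of a homogeneous quantum walk. In momentum space that walk is the periodic circuit, so the terms of order $d^2$ in (7) are theirs. We show that no aperiodic sequence exceeds these constants, and that explicit estimators attain them from finitely many shots.

The closest converse results come from broadband sensing. Polloreno et al. [6] identified a change from linear to quadratic growth in frequency-integrated information, and Allen et al. [7] proved a related limit on detection time. Polloreno and Smith [8] obtained a bound of the shape $T(1+BT)$, for duration $T$ and field strength $B$, with constant $2\pi^3e^2$. It allows general controls, but concerns the displacement from zero field rather than the local information. Cutting the evolution into short blocks, as they do, loses constant factors. Our proof of (8) treats the whole circuit at once.

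Robust phase estimation [9] already gives the order $1/(d^2N)$ for an eigenphase. Resources outside Definition 1 can also beat our bound for $\theta$. Transverse pulses give the order $1/(d^2N)$ at small angles [10], and feedback on a static gate gives $1/(4d^2N)$ asymptotically [11]. The next two subsections relate our results to these resources.

### Robustness against phase drift

At low depth, the swap angle needs no reference qubit. In each shot, draw $\omega$ uniformly from $[0,\pi)$, prepare $|0\rangle$, apply $(e^{i\omega Z}U)^d$ and measure $Z$. This is the population circuit of Floquet calibration [12] with a random phase. If $n_1$ of the $N$ shots end in $|1\rangle$, set $\hat\theta=\sqrt{n_1/(Nd)}$.

**Theorem 4 (Arbitrary drift).** *Let $d\theta\le1/2$. Let each of the $Nd$ gates have its own values of $\varphi$ and $\chi$, fixed arbitrarily before the random choices are made. Then*

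$$
\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}\le\Big(\frac{1+13/(Nd\theta^2)}{4dN}\Big)^{1/2}+\frac{d^2\theta^3}2 .
$$

The last term has the same order as the bias neglected in (3). The variance is half of that in (3), and the sample requirement is $Nd\theta^2\gg1$ in place of $N\theta^2\gg1$. Against such drift, the lower bound for $\theta$ holds even with feedback between shots (Supplementary Note 5).

### Extension to arbitrary control pulses

**Theorem 5.** *Let $d$ be even, and replace the $Z$ rotations in Definition 1 by arbitrary known elements of $\mathrm{SU}(2)$. Every such protocol satisfies, for $0<h<\theta$,*

$$
\sup_{\theta'\in[\theta-h,\theta],\ \varphi,\ \chi}\mathbb E(\hat\theta-\theta')^2\ge\frac1{2Nd^2+4\pi^2/h^2}.
$$

*Box 1 applied to the gate $iXU$, with $\epsilon=N^{-1/8}$, yields an estimator with*

$$
\limsup_{N\to\infty}N\,\mathbb E(\hat\theta-\theta)^2\le\frac{1+\cos\theta}{2\cos\theta}\cdot\frac1{2d^2},
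$$

*uniformly in $\varphi,\chi$ and locally uniformly in $\theta$.*

Inserting $X$ is the echo idea of Gross et al. [10]. The theorem shows that, with our estimator, it is optimal among non-adaptive pulse sequences up to a factor $1+O(\theta^2)$.

## Discussion

With $Z$ controls and no feedback, the optimal error for $\theta$ has order $1/(Nd(1+d\theta))$ at every depth. Its constant is now known on both sides of the transition, and estimating $\varphi$ optimally at the same time costs nothing at leading order.

Some questions remain open. Near $d\sin\theta=1$ our bounds for $\theta$ differ by up to a factor of two, and we have not proved that equal phases are exactly optimal there. The joint result uses one more qubit than QSPE, and the dependence on $\epsilon$ in Theorem 2 has not been optimized. Decoherence and readout errors are not analyzed.

## Methods

All results are analytical and are proved below. Maximally entangled probes for unitary estimation go back to Fujiwara and to Ballester [13]. The update (6) is a truncated form of Le Cam's one-step estimator [14], and the doubling of depths follows [9]. The proof of Theorem 4 uses the nonlinear Plancherel identity, whose connection with QSP is described in [15]. We rederive the case needed.

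---

# Supplementary Information

## 1. Preliminaries

Angle brackets $\langle\cdot\rangle$ denote the uniform average over a phase. We use three standard facts.

**Van Trees inequality** [16]. Consider densities that are absolutely continuous in a parameter $t$, which ranges over an interval of length $h$, and let $\mathcal I(t)$ be their Fisher information. Let $\mu$ be the $\cos^2$ prior vanishing at the two endpoints. Every estimator satisfies

$$
\int\mathbb E_t(\hat t-t)^2\,\mathrm d\mu\ge\Big(\int\mathcal I\,\mathrm d\mu+4\pi^2/h^2\Big)^{-1}.
$$

**Bernstein's inequality.** Take $n$ independent copies of a real variable with variance at most $v$ and modulus at most $B$. With probability at least $1-2e^{-4\lambda}$, their mean is within $C(\sqrt{v\lambda/n}+B\lambda/n)$ of its expectation, for an absolute constant $C$.

**Information in one shot.** Along a parameter direction $\partial$, any shot has Fisher information at most $4\|\partial W\|^2$. To see this, purify the input and write the outcome density as $p=\Psi^\dagger\Pi_x\Psi$, where $\Psi$ is the output vector and $\Pi_x\succeq0$ integrates to the identity. Cauchy–Schwarz gives $(\partial p)^2/p\le4(\partial\Psi)^\dagger\Pi_x\,\partial\Psi$. The integral of the right side is $4|\partial\Psi|^2\le4\|\partial W\|^2$.

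## 2. Structure of the periodic circuit

Let $X_\chi=e^{i\chi Z/2}Xe^{-i\chi Z/2}$. By (1), one period equals $c\cos\delta\,I+i(c\sin\delta\,Z-sX_\chi)$. With $Q=\sin k\sigma/\sin\sigma$, its $k$-th power is

$$
W=\cos k\sigma\,I+iQ\,(c\sin\delta\,Z-sX_\chi).
$$

This is the closed form used in [1], and it gives (4). It also shows that each derivative of $w$ in $(\theta,\varphi)$ has Euclidean length equal to the operator norm of the same derivative of $W$. Since $W$ is a product of $k$ unitaries with bounded derivatives, every partial derivative satisfies

$$
|\partial w|\le k,\qquad|\partial^2w|\le Ck^2. \tag{S1}
$$

Each $w_x$ is even or odd in $\delta$, and is $\pi$-periodic up to a fixed sign. Hence $\partial_\theta w\cdot\partial_\varphi w$ is odd and $\pi$-periodic. The Fisher information is therefore $\mathcal I_k=4\operatorname{diag}(J_k,K_k)$, where

$$
J_k=\langle|\partial_\theta w|^2\rangle,\qquad K_k=\langle|\partial_\varphi w|^2\rangle .
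$$

**Lemma S1.** *Write $\sigma_\theta,\sigma_\delta$ for the partial derivatives of $\sigma$. Then*

$$
|\partial_\theta w|^2=k^2\sigma_\theta^2+Q^2(1-\sigma_\theta^2),\qquad
|\partial_\varphi w|^2=k^2\sigma_\delta^2+Q^2(c^2-\sigma_\delta^2), \tag{S2}
$$

*all four terms are nonnegative, and (7) holds.*

*Proof.* We have $w=(\cos k\sigma,\ \sin k\sigma\cos\gamma,\ \sin k\sigma\sin\gamma)$ for an angle $\gamma$ independent of $k$. Thus $|\partial w|^2=k^2(\partial\sigma)^2+Q^2\sin^2\sigma\,(\partial\gamma)^2$. At $k=1$ we have $w=(c\cos\delta,c\sin\delta,s)$, whose two derivatives have squared lengths $1$ and $c^2$. This identifies $\sin^2\sigma\,(\partial\gamma)^2$ and proves (S2).

Differentiating $\cos\sigma=c\cos\delta$, and using $\sin^2\sigma=s^2+c^2\sin^2\delta$, gives

$$
\sigma_\theta=\frac{s\cos\delta}{\sin\sigma},\qquad\sigma_\delta=\frac{c\sin\delta}{\sin\sigma},\qquad
\sigma_\delta^2=1-\frac{s^2}{\sin^2\sigma}=c^2(1-\sigma_\theta^2).
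$$

Since $\langle\sin^{-2}\sigma\rangle=1/s$, we obtain $\langle\sigma_\delta^2\rangle=1-s$ and $\langle\sigma_\theta^2\rangle=s/(1+s)$. These give the two quadratic bounds in (7).

It remains to prove $J_k\ge k$. The expansion $Q^2=k+2\sum_{j=1}^{k-1}(k-j)\cos2j\sigma$ yields

$$
J_k=k+2\sum_{j=1}^{k-1}(k-j)\Big(\frac s{1+s}+\nu_j\Big),\qquad\nu_j=\langle(1-\sigma_\theta^2)\cos2j\sigma\rangle .
$$

Integrate by parts, using $\sigma_\delta=0$ at $\delta=0$ and $\sigma=\pi/2$ at $\delta=\pi/2$:

$$
\nu_j=\frac2{\pi c^2}\int_0^{\pi/2}\sigma_\delta^2\cos2j\sigma\,\mathrm d\delta
=-\frac2{\pi c^2}\int_0^{\pi/2}\sigma_{\delta\delta}\,\frac{\sin2j\sigma}{2j}\,\mathrm d\delta .
$$

On this interval $\sigma_\delta$ is increasing and $\sin2j\sigma\le j\sin2\sigma$. Therefore

$$
\nu_j\ge\nu_1=\frac1{1+s}-2\langle\sin^2\delta\rangle=-\frac s{1+s},
$$

and $J_k\ge k$ follows. ∎

## 3. Estimator performance under finite sampling

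In this note, $C$ depends only on $\theta_{\max}$, and $\epsilon$ is sufficiently small in terms of $\theta_{\max}$.

### 3.1 Truncating the score

**Lemma S2.** *Suppose $\theta\le(\theta_{\max}+\pi/2)/2$. Then $\mathcal I_k$ is within constant factors of $\operatorname{diag}(k+k^2\theta,\ k^2)$, the matrix $\mathcal I_k^\epsilon$ is diagonal, and*

$$
(1-C\epsilon)\,\mathcal I_k\preceq\mathcal I_k^\epsilon\preceq\mathcal I_k,\qquad
\big|(\mathcal I_k^\epsilon)^{-1/2}\psi_\xi\big|\le\frac C{\epsilon^2\theta}.
$$

*Proof.* The set retained in (5) is even and $\pi$-periodic in $\delta$. So $\mathcal I^\epsilon_k$ is diagonal, and we may restrict to $0\le\delta\le\pi/2$. Put $\tau=\theta+1/k$. By (S1), (S2) and $\sin\sigma\ge\sin\delta$,

$$
|\partial_\theta w|^2\le Ck^2\min\{1,\tau^2/\delta^2\},\qquad|\partial_\varphi w|^2\le k^2. \tag{S3}
$$

Together with (7), this proves the first assertion.

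For $y\ge\tau$, we claim that the discarded points with $\delta\le y$ have measure at most $C\epsilon y$. Those with $\sin\delta<\epsilon s$ have measure at most $C\epsilon\theta$. At all other points, $c\epsilon/\sqrt2\le\sigma_\delta\le1$. There $\sigma$ ranges over an interval of length at most $y$, within which $\{|\sin2k\sigma|<\epsilon^2\}$ has measure at most $C\epsilon^2(y+1/k)$. Dividing by the lower bound on $\sigma_\delta$ proves the claim.

Apply the claim with $y=2^j\tau$ and use (S3). The information discarded for $\theta$ is at most

$$
C\sum_{j\ge0}k^24^{-j}\,\epsilon\,2^j\tau\le C\epsilon k^2\tau\le C\epsilon J_k.
$$

The whole discarded set has measure at most $C\epsilon$, so the loss for $\varphi$ is at most $C\epsilon K_k$.

On the retained set, $|\sin k\sigma|$ and $|\cos k\sigma|$ are at least $\epsilon^2/2$, while $|\sin\delta|\ge\epsilon s$ and $\sin\sigma\ge s$. Logarithmic differentiation of (4) gives $|\psi_\xi|\le C\epsilon^{-2}(k+1/\theta)$. The last assertion follows because $k+1/\theta\le C\theta^{-1}\min\{k,\sqrt{k+k^2\theta}\}$. ∎

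### 3.2 One update

Let $\xi_0=(\theta,\varphi)$ be the true parameter, and let $\mathbb E$ refer to it. Set

$$
\|\Delta\|_k^2=(k+k^2\theta)\Delta_1^2+k^2\Delta_2^2,\qquad B=\frac1{\epsilon^2\theta}.
$$

Estimates of $\varphi$ are represented by the value nearest to $\varphi$ modulo $\pi$.

**Lemma S3.** *Suppose $\|\xi-\xi_0\|_k\le r$ and $Br\le1$. Let $S=\mathcal I_k^\epsilon(\xi)^{-1/2}\psi_\xi$, and let $\bar S$ be its sample mean. Then $|S|\le CB$, each coordinate has $\mathbb ES_j^2\le1+CBr$, and*

$$
\big|\mathcal I_k^\epsilon(\xi)^{1/2}(\xi^+-\xi_0)-(\bar S-\mathbb ES)\big|\le CBr^2. \tag{S4}
$$

*Moreover, $\mathcal I_k^\epsilon(\xi)\succeq(1-C\epsilon)\,\mathcal I_k(\xi_0)$.*

*Proof.* Put $\Delta=\xi_0-\xi$. Since $|\Delta_1|\le r\le\epsilon^2\theta$, Lemma S2 applies along the segment between the two parameters, and the swap angle there is comparable to $\theta$. In particular $|S|\le CB$.

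Integrals and $L^2$ norms below average over $\omega$ and sum over $x$. Write $w=w_\xi$ and $f=w_{\xi_0}-w_\xi$. Integrating the derivative along the segment gives $\|f\|_2\le Cr$. Taylor's theorem and (S1) give

$$
\|f-\Delta\cdot\nabla w\|_2\le Ck^2|\Delta|^2\le Cr^2/\theta .
$$

The truncation does not depend on $x$, and $\sum_xw_x^2=1$, so $\int Sw^2=0$. By definition, $\|S_jw\|_2=1$ and $\int2Sw\,(\Delta\cdot\nabla w)=\mathcal I_k^\epsilon(\xi)^{1/2}\Delta$. Hence

$$
\mathbb ES=\int S\,(2wf+f^2)=\mathcal I_k^\epsilon(\xi)^{1/2}\Delta+O(r^2/\theta+Br^2).
$$

Substituting into (6) proves (S4). The second moment bound follows from $\|S_j(w+f)\|_2\le1+CBr$.

By (S1), $\sqrt{J_k}$ and $\sqrt{K_k}$ change by at most $Ck^2|\Delta_1|$ between $\xi$ and $\xi_0$. Since $|\Delta_1|\le r/\sqrt{k+k^2\theta}$, each relative change is at most $Cr/\theta\le C\epsilon$. Lemma S2 then gives the last assertion. ∎

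### 3.3 Proof of Theorem 2

Put $\lambda=\log(3Nd)$ and $r=C_1\sqrt{\lambda/n}$, with $C_1\ge1$ chosen below. We have $n\ge\epsilon N/(C\lambda)$. The hypothesis on $N$ therefore gives

$$
Br\le C'\epsilon,\qquad B^2r^4\le C'\epsilon/N, \tag{S5}
$$

where $C'$ also depends on $C_1$. Let $\xi^{(j)}$ be the estimate after batch $j$. We prove by induction that

$$
\|\xi^{(j)}-\xi_0\|_{k_j}\le r/2, \tag{S6}
$$

with failure probability at most $Ce^{-4\lambda}$ per batch.

At depth one, $\Pr(x=2)=s^2$ and $\mathbb E[(\mathbf 1_{x=0}-\mathbf 1_{x=1})e^{2i\omega}]=\frac12c^2e^{2i\varphi}$. Also $\sqrt{\lambda/n}\le s$ by (S5). Bernstein's inequality gives $|\hat p-s^2|\le Cs\sqrt{\lambda/n}$, and an error at most $C\sqrt{\lambda/n}$ in the complex mean. Thus $\|\xi^{(0)}-\xi_0\|_1\le C_0\sqrt{\lambda/n}$.

Now condition on earlier batches for which (S6) holds. Since $k_{j+1}\le2k_j$, we have $\|\xi^{(j)}-\xi_0\|_{k_{j+1}}\le r$. Lemma S3 and Bernstein's inequality, with $B\sqrt{\lambda/n}\le Br\le1$, give

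$$
\|\xi^{(j+1)}-\xi_0\|_{k_{j+1}}\le C_0\big(\sqrt{\lambda/n}+Br^2\big).
$$

The constant $C_0$ does not depend on $C_1$. Take $C_1=4C_0$, and then take $\epsilon_0$ so small that $C_0Br\le1/4$ and $Br\le1$. This closes the induction.

On the event that (S6) holds for $j=m$, the last update uses at least $(1-\epsilon)N$ independent shots. By Lemma S3 and (S5), each coordinate $l$ has conditional error

$$
\mathcal I_d^\epsilon(\xi^{(m)})_{ll}\ \mathbb E(\xi^+_l-\xi_{0,l})^2\le\frac{1+CBr}{(1-\epsilon)N}+CB^2r^4\le\frac{1+C\epsilon}N .
$$

By the same lemma, the matrix entry on the left is at least $4(1-C\epsilon)J_d$ or $4(1-C\epsilon)K_d$, respectively. Clipping and reduction modulo $\pi$ do not increase the error.

The complementary event has probability at most $C\lambda(3Nd)^{-4}\le C\epsilon/(Nd^2)$. Both losses are bounded, and $J_d,K_d\le d^2$, so its contribution is absorbed in the factor $1+C\epsilon$. ∎

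## 4. Lower bounding the error of every QSP protocol

### 4.1 Proof of Theorem 3(a)

The right side of (8) increases with $d$, so assume the depth is $d$. The proof rests on the fact that the first rows of the partial products have an averaged Gram matrix that does not depend on the phase sequence. A weighted Cauchy–Schwarz inequality then reduces (8) to a computation with this matrix.

**Step 1: the Gram matrix.** The rotation $e^{-i\theta X}$ is conjugate to $R=e^{i\theta Y}$ by a fixed $Z$ rotation. By (1),

$$
W=D_dRD_{d-1}\cdots RD_0,\qquad D_t=e^{i\beta_tZ}.
$$

Here $\beta_t=\alpha_t-\varphi$ for $0<t<d$ and $\beta_t=\alpha_t-\varphi/2$ for $t=0,d$. The $\alpha_t$ do not depend on $\theta$ or $\varphi$.

Let $A_t=D_tR\cdots RD_0$, and let $u_t,v_t$ be the two rows of the unitary $e^{-i(\beta_1+\dots+\beta_t)}A_t$. They obey

$$
u_{t+1}=cu_t+sv_t,\qquad v_{t+1}=e^{-2i\beta_{t+1}}(cv_t-su_t). \tag{S7}
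$$

For $t\ge j$, the scalar $u_tu_j^\dagger$ is obtained by running (S7) from the values $(1,0)$ at time $j$. Only $\beta_{j+1},\dots,\beta_{t-1}$ enter. So $u_tu_j^\dagger$ is a polynomial in $z=e^{2i\varphi}$, and its value at $z=0$ is $c^{t-j}$.

Let $\Phi$ be the $(d+1)\times2$ matrix with rows $u_0,\dots,u_d$. Averaging over $\varphi$ gives

$$
\langle\Phi\Phi^\dagger\rangle=\Gamma,\qquad\Gamma_{tj}=c^{|t-j|}. \tag{S8}
$$

**Step 2: the generator.** The matrix $G=iW^\dagger(a\partial_\theta+b\partial_\varphi)W$ is Hermitian and traceless. The product rule gives

$$
G=\sum_{t=0}^{d-1}\Big[-a\,A_t^\dagger YA_t+\frac b2\big(A_t^\dagger ZA_t+A_{t+1}^\dagger ZA_{t+1}\big)\Big].
$$

Using $v_t=(u_{t+1}-cu_t)/s$, we have

$$
-A_t^\dagger YA_t=\frac is\big(u_t^\dagger u_{t+1}-u_{t+1}^\dagger u_t\big),\qquad A_t^\dagger ZA_t=2u_t^\dagger u_t-I,
$$

$$
I=u_t^\dagger u_t+v_t^\dagger v_t=\frac{u_t^\dagger u_t+u_{t+1}^\dagger u_{t+1}-c\,(u_t^\dagger u_{t+1}+u_{t+1}^\dagger u_t)}{s^2}.
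$$

Set $\rho=c/(1+s)$, so that

$$
\rho c=1-s,\qquad1+\rho^2=\frac2{1+s},\qquad1-\rho^2=\frac{2s}{1+s}.
$$

Define the real blocks

$$
\ell_1=\frac1s\begin{pmatrix}-\rho&1\\-1&\rho\end{pmatrix},\qquad
\ell_2=\frac c{s^2}\begin{pmatrix}-c&1\\1&-c\end{pmatrix}.
$$

For a block $\ell$, let $\ell^{(t)}$ be the $(d+1)\times(d+1)$ matrix with $\ell$ in rows and columns $t,t+1$ and zeros elsewhere. Put $L_p=\sum_{t=0}^{d-1}\ell_p^{(t)}$ and $T=iaL_1+bL_2$.

The identities above show that $G$ is the Hermitian part of $\Phi^\dagger T\Phi$. The diagonal of $\ell_1$ affects only the anti-Hermitian part. It is chosen to make the cross terms vanish in Step 4.

**Step 3: Cauchy–Schwarz.** Let $E_{tj}=\rho^{|t-j|}$. This is the covariance matrix of a stationary first-order autoregression. It is positive definite, and

$$
y^\dagger E^{-1}y=|y_0|^2+\sum_{t=0}^{d-1}\frac{|y_{t+1}-\rho y_t|^2}{1-\rho^2}.
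$$

By (S7), $|u_{t+1}-\rho u_t|^2=1+\rho^2-2\rho c=2s^2/(1+s)$. Hence, for every $\varphi$,

$$
\operatorname{tr}(\Phi^\dagger E^{-1}\Phi)=1+ds .
$$

Since $G$ is a traceless Hermitian $2\times2$ matrix, $G=\|G\|\Lambda$ for a Hermitian unitary $\Lambda$. Then

$$
2\|G\|=\operatorname{Re}\operatorname{tr}(\Lambda\Phi^\dagger T\Phi)
\le\|E^{-1/2}\Phi\Lambda\|_{\rm HS}\,\|E^{1/2}T\Phi\|_{\rm HS}
=\sqrt{1+ds}\ \|E^{1/2}T\Phi\|_{\rm HS}.
$$

For real matrices, define the symmetric bilinear form $(P\,|\,P')=\operatorname{tr}(P^\top EP'\Gamma)$. Square the last inequality, average, and use (S8). The terms in $ab$ cancel by symmetry of the form, leaving

$$
4\langle\|G\|^2\rangle\le(1+ds)\big[a^2(L_1|L_1)+b^2(L_2|L_2)\big]. \tag{S9}
$$

**Step 4: the two traces.** For $t>j$, both $E$ and $\Gamma$ have rank one on $\{t,t+1\}\times\{j,j+1\}$. Consequently

$$
(\ell^{(t)}|\ell^{(j)})=(\rho c)^{t-j-1}\,\big[(1,\rho)\,\ell\,(1,c)^\top\big]\,\big[(\rho,1)\,\ell\,(c,1)^\top\big].
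$$

For $\ell_1$, the first bracket is $(c-\rho(1+s))/s=0$. For $\ell_2$, both brackets equal $\rho c$, so the expression is $(1-s)^{t-j+1}$.

For $t=j$, let $E_2$ and $\Gamma_2$ be the $2\times2$ diagonal blocks of $E$ and $\Gamma$. Direct multiplication gives

$$
\ell_1\Gamma_2\ell_1^\top=\frac2{1+s}\,I,\qquad
\ell_2\Gamma_2\ell_2^\top=\frac{c^2}{s^2}\begin{pmatrix}1&-c\\-c&1\end{pmatrix}.
$$

Their traces against $E_2$ are $4/(1+s)$ and $2c^2/s$. Summing over $t$ and $j$,

$$
(L_1|L_1)=\frac{4d}{1+s},\qquad
(L_2|L_2)\le\frac{2dc^2}s+\frac{2d(1-s)^2}s=\frac{4d(1-s)}s .
$$

Substituting into (S9) gives (8). ∎

### 4.2 Proof of Theorem 3(b)

Include the random design in the data. Given the design, the shots are independent, so their Fisher informations add. By Note 1 and (8), the information for $\theta$, averaged over $\varphi$, is at most $4NJ_d^*$. For $\varphi$ we also have $\|\partial_\varphi W\|^2\le d^2c^2=d^2(1-s)(1+s)$. Its averaged information is therefore at most $4NK_d^*$.

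For each $\varphi$, apply the van Trees inequality on $[\theta-h,\theta]$. Average over $\varphi$ using the convexity of $y\mapsto1/y$. Since $J_d^*$ is nondecreasing in $\theta$, the first bound follows.

For the second bound, fix $\varphi_0$ and consider the interval $[\varphi_0-\pi/6,\varphi_0+\pi/6]$. Represent $\hat\varphi$ within $\pi/2$ of $\varphi_0$, and clip it to this interval. For $\varphi$ in the interval, the resulting error is at most $|\hat\varphi-\varphi|_\pi$. This is clear if the representative lies within $\pi/2$ of $\varphi$. Otherwise $|\hat\varphi-\varphi|_\pi\ge\pi/3$, which is the length of the interval.

Apply the van Trees inequality with $h=\pi/3$, so that $4\pi^2/h^2=36$. Averaging over $\varphi_0$, again by convexity, gives the second bound. ∎

## 5. Analysis of phase drift

*Proof of Theorem 4.* Fix one shot. The drifting phases can be absorbed into the $\alpha_t$, so (S7) holds with $\beta_t=\alpha_t+\omega$ for $0<t<d$. The survival probability is $|P(z)|^2$, where $P=u_du_0^\dagger$ is a polynomial in $z=e^{-2i\omega}$ with $P(0)=c^d$.

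Each gate changes the polar angle on the Bloch sphere by at most $2\theta$. Hence $|P|\ge\cos d\theta>0$ on the unit circle. The same holds at every smaller swap angle, and $P\equiv1$ at angle zero. By the argument principle, $P$ has no zero in the disc, so $\langle-\log|P|^2\rangle=-d\log c^2\ge d\theta^2$.

Let $p=\langle1-|P|^2\rangle$ be the flip probability. From $1-y\ge-y\log y$ and $\langle|P|^2\rangle\ge|P(0)|^2$ we obtain

$$
d\theta^2\cos^2(d\theta)\le p\le1-c^{2d}\le d\theta^2\le\tfrac14 .
$$

Thus $n_1$ is a sum of independent Bernoulli variables, and its mean $\mu$ satisfies

$$
\big|\sqrt{\mu/(Nd)}-\theta\big|\le\tfrac12d^2\theta^3,\qquad\mu\ge\cos^2(\tfrac12)\,Nd\theta^2\ge\tfrac{10}{13}Nd\theta^2. \tag{S10}
$$

For $y\ge-1$ we have

$$
(\sqrt{1+y}-1)^2\le\frac{y^2}4-\frac{y^3}8+\frac{5y^4}8 .
$$

Indeed, with $q=\sqrt{1+y}\ge0$, this reduces to $q^2+4q+5\le5(1+q)^4$.

The variance of $n_1$ is at most $\mu$. Its third central moment is nonnegative because each $p\le1/2$, and its fourth is at most $3\mu^2+\mu$. Taking $y=n_1/\mu-1$ gives, for $\mu\ge1$,

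$$
\mathbb E(\sqrt{n_1}-\sqrt\mu)^2\le\tfrac14(1+10/\mu).
$$

This also holds for $\mu<1$, since the left side is at most $\operatorname{Var}(n_1)/\mu\le1$. Divide by $Nd$, and combine with (S10) by the triangle inequality in $L^2$. ∎

**Feedback under drift.** Suppose that $\varphi$ is redrawn uniformly and independently for every shot, and that each shot may be designed using earlier outcomes. Add each value of $\varphi$ to the data after its shot. Conditionally on the past, (8) bounds the information about $\theta$ in the next shot by $4J_d^*$. The chain rule bounds the total by $4NJ_d^*$. The van Trees inequality then gives the first bound of Theorem 3(b), with the error averaged over the drift.

## 6. Analysis of arbitrary control pulses

*Proof of Theorem 5.* Let $\varphi,\chi$ be independent and uniform on $[0,2\pi)$. By (1),

$$
U^\dagger\partial_\theta U=-iX_{\chi+\varphi},\qquad(\partial_\theta U)U^\dagger=-iX_{\chi-\varphi}.
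$$

The angles $\chi\pm\varphi$ are independent and uniform modulo $2\pi$. So these two matrices are independent and have mean zero. For any fixed $V\in\mathrm{SU}(2)$, it follows that

$$
\big\langle\|\partial_\theta(UVU)\|^2\big\rangle=\tfrac12\Big\langle\operatorname{tr}\big[(X_{\chi+\varphi}+VX_{\chi-\varphi}V^\dagger)^2\big]\Big\rangle=2 .
$$

Split the gates into at most $d/2$ consecutive groups of one or two. A single gate has $\|\partial_\theta U\|=1$. The product rule and the triangle inequality in $L^2$ give $\langle\|\partial_\theta W\|^2\rangle\le d^2/2$. The lower bound now follows as in Section 4.2.

For the upper bound, note that $iXU(\theta,\varphi,\chi)=U(\pi/2-\theta,\ \chi,\ \varphi+\pi)$. With $\epsilon=N^{-1/8}$, the hypotheses of Theorem 2 hold for this gate for all large $N$, uniformly for $\theta$ in a compact subset of $(0,\pi/2)$. By (7), its value of $J_d$ is at least $d^2\cos\theta/(1+\cos\theta)$. Subtracting the estimated swap angle from $\pi/2$ gives the stated estimator. ∎
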